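# Subspace clustering without a prior: exact instance-optimal & minimax errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesce, Loureiro, Krzakala and Zdeborová gave the asymptotically optimal error for clustering a balanced Gaussian mixture whose centroids follow a known Gauss–Bernoulli prior, with the sample size $n$, the dimension $d$ and the sparsity $s$ proportional. We remove both the prior and the proportionality. For arbitrary deterministic centroids of bounded norm, in any dimension $d\le \exp(n^{1/3})$, we consider an oracle that knows the centroids up to the order of the features. Away from phase transitions we determine its limiting squared error and misclassification rate, and we attain them with an estimator that knows nothing about the centroids. This yields the exact minimax error of sparse clustering. For two balanced clusters at $\pm m$ and $s=o(d)$, the minimax misclassification rate tends to $\mathbb P(z>\sqrt r)$, where $z\sim\mathcal N(0,1)$ and
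$$\psi_2(r)=\Big(\psi_2(\|m\|^2)-\lim\frac{s\log(d/s)}{n}\Big)_+,\qquad \psi_2(r)=\mathbb E\log\cosh(r+\sqrt r z)-\frac r2 .$$

## 1 Introduction

In many clustering problems only a few features separate the classes. Gaussian mixtures with sparse centroids are the standard model for this situation, and two kinds of results describe them. Bayesian results give the exact optimal error, but assume that the centroids are random with a known law. Minimax results need no such law, but give rates or exponents rather than the error itself. Does an exact formula survive when the centroids are fixed and arbitrary? Can it be reached without knowing how sparse or how strong the signal is? We answer both questions positively and deduce the exact worst-case error.

## 2 Model & setting

Fix $k\ge2$ and class weights $p_1,\dots,p_k>0$. We observe $X=(x_1,\dots,x_n)$, where
$$x_\nu=\mu u_\nu+w_\nu,\qquad \mathbb P(u_\nu=e_c)=p_c,\qquad w_\nu\sim\mathcal N(0,I_d),$$
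and all labels and noises are independent. The matrix $\mu\in\mathbb R^{d\times k}$ is deterministic. Its columns are the centroids, and its rows $v_1,\dots,v_d\in\mathbb R^k$ correspond to the features. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\gamma$ for a standard Gaussian law. The letters $R,Q,H,h$ denote positive semidefinite $k\times k$ matrices, ordered by $\preceq$.

Both $d$ and $\mu$ may depend on $n$. Throughout,
$$n\to\infty,\qquad d\le\exp(n^{1/3}),\qquad \|\mu\|\le b, \tag{1}$$
where the constant $b$ is unknown to the statistician.

An estimator $\hat U$, possibly randomized, returns a probability vector $\hat u_\nu\in\mathbb R^k$ for each sample. Its error is
$$\mathrm{Err}(\hat U,\mu)=\mathbb E\min_{\pi}\frac1n\sum_{\nu=1}^n\ell(\pi\hat u_\nu,u_\nu),$$
where $\pi$ ranges over permutation matrices. All results hold for the squared loss $\ell(a,u)=\|a-u\|^2$ and for the misclassification loss $\ell(a,u)=1-\langle a,u\rangle$. For the latter, drawing a hard label from each $\hat u_\nu$ does not increase the error.

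Let $\Pi_\mu$ be the law of $\mu$ after a uniformly random permutation of its rows. Our benchmark is
$$\mathrm{Opt}(\mu)=\inf_{\hat U}\int \mathrm{Err}(\hat U,M)\,\Pi_\mu(dM).$$
This is the error of an oracle that knows the rows of $\mu$ but not their order. No procedure that treats the features symmetrically does better at $\mu$, even one tuned to $\mu$.

The upper bounds use the following condition, whose second alternative holds for almost every $p$.

**(W)** The weights are all equal, or distinct sets of classes have distinct total weights.

Our **main contributions** are:

- We find the limit of $\mathrm{Opt}(\mu)$. This extends Main theoretical result 1 of [1] to deterministic centroids of any sparsity, to non-proportional dimensions, to unbalanced classes and to the misclassification rate. We also prove that the optimizer in the formula is generically unique, which [1] left unproved.
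- We construct an estimator that reaches this limit from $X$ and $p$ alone.
- We obtain the exact minimax error over $s$-sparse centroids. It is a variational formula when $s\asymp d$, and a closed form for every $k$ when $s=o(d)$.

**Related works:** The formula in [1] specializes the replica formula predicted in [2] and proved by Miolane [3]. Later extensions treat diverging aspect ratios [4] and vanishing densities [5], for known i.i.d. priors. Chen, Mourrat and Xia [6] obtain the limiting free energy for non-product priors in the proportional scaling. Montanari and Wein [7] note, in the symmetric rank-one model, that the Bayes error is also the minimax error over signals with a *given* limiting empirical law.

The closest adaptive result is the empirical Bayes PCA of Zhong, Su and Fan [8]. It learns the prior and matches Bayes approximate message passing (AMP), but needs a signal above the spectral threshold. It therefore does not reach the optimal error in the hard phase of [1].

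On the minimax side, [9–12] give rates and phase boundaries for sparse clustering up to constants or logarithms; see also [13]. Ndaoud [14] gives the sharp error exponent in the dense case. We know of no earlier determination of the limiting minimax error for sparse centroids.

The benchmark $\mathrm{Opt}$ comes from compound decision theory [15]. Our proof combines a cavity step, as in [3], with a discrete form of adaptive interpolation [16] and the cumulative-divergence bound for Bayes mixtures [17]. The least favourable centroids use Shapley's construction for convex games [18].

## 3 Main theoretical results

**Statistical reconstruction:** The answer involves two channels in $\mathbb R^k$. The first observes one label through $y=R^{1/2}u+z$, with $z\sim\gamma$. Put
$$\psi(R)=\mathrm{KL}(\mathcal L(y)\,\|\,\gamma),\qquad q(R)=\mathbb E\big[\mathbb E[u|y]\,\mathbb E[u|y]^\top\big],\qquad \mathcal E(R)=\inf_{a(\cdot)}\mathbb E\,\ell(a(y),u).$$
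Thus $\mathcal E(R)$ is the optimal error for *known* centroids with Gram matrix $R$. It is continuous and nonincreasing, and equals $1-\operatorname{Tr}q(R)$ for the squared loss.

The second channel observes one feature chosen at random. Put
$$D_\mu(H)=d\cdot\mathrm{KL}\Big(\frac1d\sum_{i=1}^d\mathcal N(H^{1/2}v_i,I_k)\,\Big\|\,\gamma\Big).$$
Let $N=N_n$ be a reference scale with $n/N\to\alpha\in(0,\infty)$. In [1] one takes $N=d$, and $N=n$ is always allowed. We say that $\mu$ has *profile* $\Psi$ if $D_\mu(NQ)/N\to\Psi(Q)$ for every $Q$. These functions vanish at $0$ and are uniformly Lipschitz (App. A). Hence every sequence satisfying (1) has a profile along a subsequence, and the convergence is locally uniform. Define
$$\Psi^*(R)=\sup_{Q\succeq0}\Big\{\tfrac12\langle Q,R\rangle-\Psi(Q)\Big\}\in[0,\infty].$$

**Main theoretical result 1.** *Assume (1), and let $\mu$ have profile $\Psi$.*

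*(a) For every $t>0$, the potential $R\mapsto t\psi(R)-\Psi^*(R)$ has a largest maximizer $R^\star(t)$. The map $R^\star$ is nondecreasing, and its left limit $R^\star(t^-)$ is also a maximizer. The maximizer is unique for all but countably many $t$.*

*(b) $\liminf\mathrm{Opt}(\mu)\ge\mathcal E(R^\star(\alpha))$.*

**Reconstruction without a prior:** Let $\delta=n^{-1/(6k)}$. Fix a finite set $A\subset\mathbb R^k$ containing $0$ such that every $v$ with $\delta/\sqrt d\le\|v\|\le n$ is within $\delta\|v\|$ of $A$. By covering dyadic shells we can take $|A|\le C_k\delta^{-k}\log(nd)$. Let $\bar\Pi$ be the uniform average of the distinct laws $\Pi_{\mu'}$, where $\mu'$ has all its rows in $A$.

For $\theta\in\mathbb R^{d\times k}$, let $G_\theta=\sum_cp_c\,\mathcal N(\theta e_c,I_d)$. Let $\eta(\theta,x)$ be the probability vector with entries proportional to $p_c\exp(\langle\theta e_c,x\rangle-\|\theta e_c\|^2/2)$. Write $\mathfrak S_p$ for the group of permutation matrices that preserve $p$.

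> **Algorithm 1.** Input: $X$ and $p$.
>
> 1. Permute the features uniformly at random. Draw an integer $g\in[n/\log^2n,\ n/\log n]$ with probability proportional to $1/g$, and set $m=n-g$.
> 2. For each $\nu$, let $\bar G_\nu$ be the law of a new sample given $x_{\nu+1},\dots,x_{\nu+m}$ (indices modulo $n$), computed under the prior $\bar\Pi$.
> 3. Using $\bar G_\nu$ only, choose $\hat\theta_\nu$ that minimizes $\mathrm{TV}(G_\theta,\bar G_\nu)$ over $\theta$, up to $1/n$.
> 4. Choose $\pi_\nu\in\mathfrak S_p$ that minimizes $\|\hat\theta_\nu\pi_\nu-\hat\theta_1\|$.
> 5. Return $\hat u_\nu=\eta(\hat\theta_\nu\pi_\nu,x_\nu)$. For the misclassification loss, return $\mathrm{softmax}(\beta_n\hat u_\nu)$ instead.

The sequence $\beta_n\to\infty$ depends only on $p$ and is fixed in App. C. Call the output $\hat U^\star$.

**Main theoretical result 2.** *Assume in addition (W). Then*
$$\limsup\mathrm{Err}(\hat U^\star,\mu)\le\mathcal E(R^\star(\alpha^-)).$$
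*In particular, whenever the maximizer at $\alpha$ is unique,*
$$\lim\mathrm{Err}(\hat U^\star,\mu)=\lim\mathrm{Opt}(\mu)=\mathcal E(R^\star(\alpha)). \tag{2}$$

Both results are proved in Apps. A–C.

## 4 Reconstruction limits at extensive sparsity

Take $N=d$. Suppose that $\mu^\top\mu\to\Gamma$ and that the empirical law of the vectors $\sqrt d\,v_i$ converges weakly to $P$. We check in App. D that the profile is
$$\Psi_P(Q)=\tfrac12\langle Q,\Gamma\rangle-I(v;Q^{1/2}v+z),\qquad v\sim P. \tag{3}$$
Write $R_P^\star$ for the corresponding maximizer. The difference $\Gamma-\mathbb E\,vv^\top$ may be nonzero. It is the signal carried by a vanishing fraction of large features.

The model of [1] satisfies these hypotheses almost surely. Its Bayes error lies between the averages of $\mathrm{Opt}(\mu)$ and $\mathrm{Err}(\hat U^\star,\mu)$, so (2) gives its limit. In the notation of [1],
$$R^\star=\frac{\lambda}{\rho}M_v^\star,\qquad q(R^\star)=M_u^\star+\frac{\mathbf 1\mathbf 1^\top}{k^2},$$
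and the squared error in (2) is their $\frac{k-1}k-\operatorname{Tr}M_u^\star$. This error can therefore be reached without knowing $\lambda$, $\rho$ or the law of the nonzero entries, including in the hard phase.

For the worst case, fix a Gram matrix $\Gamma\succeq0$ and set
$$\Theta=\{\mu:\ \mu^\top\mu=\Gamma,\ \text{at most $s$ rows are nonzero}\},\qquad \mathcal R_n=\inf_{\hat U}\sup_{\mu\in\Theta}\mathrm{Err}(\hat U,\mu).$$

**Main theoretical result 3.** *Assume (W), $n/d\to\alpha\in(0,\infty)$ and $s/d\to\rho\in(0,1]$. Define*
$$\mathcal R(t)=\sup\big\{\mathcal E(R_P^\star(t)):\ P(\{0\})\ge1-\rho,\ \ \mathbb E_P\,vv^\top\preceq\Gamma\big\}.$$
*This function is nonincreasing. If it is continuous at $\alpha$, then both $\mathcal R_n$ and $\sup_\Theta\mathrm{Err}(\hat U^\star,\mu)$ converge to $\mathcal R(\alpha)$.*

## 5 Large sparsity regime

When $s=o(d)$, the optimization over centroids can be solved, and no value of $\alpha$ has to be excluded.

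**Main theoretical result 4.** *Assume (W), $d\le\exp(n^{1/3})$, $s/d\to0$ and $n/(s\log(d/s))\to\alpha\in(0,\infty)$. Then both $\mathcal R_n$ and $\sup_\Theta\mathrm{Err}(\hat U^\star,\mu)$ converge to*
$$\max\Big\{\mathcal E(R):\ 0\preceq R\preceq\Gamma,\ \ \psi(R)\ge\psi(\Gamma)-\frac1\alpha\Big\}. \tag{4}$$

Ignorance of the support thus costs $s\log(d/s)/n$ nats of $\psi$ per sample, and the adversary may remove them in whichever directions hurt most. The hardest centroids in the proof have two scales. A bounded number of large features carries $R$, and at most $k$ flat blocks hide $\Gamma-R$.

For two balanced clusters at $\pm m$, the matrices $0\preceq R\preceq\Gamma$ are $r(e_1-e_2)(e_1-e_2)^\top$ with $0\le r\le\|m\|^2$. For these, $\psi(R)=\psi_2(r)$ and the misclassification rate is $\mathbb P(z>\sqrt r)$. So (4) reduces to the formula in the abstract.

## 6 Conclusion

The replica formula for subspace clustering describes each configuration of centroids separately, and a single estimator attains it for all of them. The exact minimax errors follow.

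The results assume bounded centroid norms, isotropic Gaussian noise and known class weights. At a jump of $R^\star$, Results 1 and 2 only bracket the error. Algorithm 1 is not computationally efficient. An efficient version would solve the hard phase of [1], which is conjectured to be impossible; see [19] for low-degree evidence in the symmetric rank-one model.

# Appendix

Constants $C$ may depend on $b$, $p$ and the constants implicit in hypotheses of the form $O(n)$. They never depend on $d$.

## A. The free energy

### Gaussian channels

We use the following standard facts [20]. Let $M$ be a bounded random matrix with $k$ columns and $\xi$ any side information. Let $Y_H=MH^{1/2}+Z$, with independent standard Gaussian noise $Z$. Observing $Y_{H+H'}$ is statistically equivalent to observing $Y_H$ and $Y_{H'}$ with independent noises. The function
$$H\mapsto\mathbb E\,\mathrm{KL}(\mathcal L(Y_H|\xi)\,\|\,\gamma)=\tfrac12\langle H,\mathbb E M^\top M\rangle-I(M;Y_H|\xi)$$
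is convex, with continuous gradient $\frac12\mathbb E\,\theta^\top\theta$, where $\theta=\mathbb E[M|\xi,Y_H]$. By Jensen's inequality, this gradient is nondecreasing in $H$ and in the side information, and is at most $\frac12\mathbb EM^\top M$.

In particular, $q=2\nabla\psi$ is nondecreasing, $0\preceq q\preceq I$, and
$$\psi(R')-\tfrac12\langle q(R),R'\rangle\ \ge\ \psi(R)-\tfrac12\langle q(R),R\rangle . \tag{5}$$
Moreover, $\psi$ is *strictly increasing*. Indeed, for $0\ne B\succeq0$ the chain rule gives
$$\psi(R+B)-\psi(R)=\mathbb E\,\mathrm{KL}(\mathcal L(B^{1/2}u+z'\,|\,y)\,\|\,\gamma),$$
which is positive because the posterior of $u$ charges every class.

Likewise, $D_\mu$ is convex with $0\preceq2\nabla D_\mu\preceq\mu^\top\mu$. So a profile has at every point a subgradient $R/2$ with $R\succeq0$. The function $\Psi^*$ is lower semicontinuous, vanishes at $0$, and is infinite unless $R\preceq b^2I$. Hence
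$$f(t,h)=\max_{R\succeq0}\Big\{t\psi(R)+\tfrac12\langle h,R\rangle-\Psi^*(R)\Big\} \tag{6}$$
is attained, and $f$ is convex and Lipschitz.

In Apps. A–C, draw $M\sim\Pi_\mu$ and generate the samples with centroids $M$. Let $\mathcal F_{m,H}=(x_1,\dots,x_m,Y_H)$, and let $\Lambda_{m,H}$ be its likelihood ratio against pure noise. Put
$$K(m,H)=\mathbb E\log\Lambda_{m,H},\qquad \theta=\mathbb E[M|\mathcal F_{m,H}],\qquad \bar R(m,H)=\mathbb E\,\theta^\top\theta=2\nabla_HK(m,H).$$
The matrix $\bar R$ is nondecreasing in both arguments, and $\operatorname{Tr}\bar R\le b^2$.

### Quantization

**Lemma 1.** *Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws of $X$ under the priors $\Pi_\mu$ and $\bar\Pi$.*

*(a) $\mathrm{KL}(\mathbb P\|\bar{\mathbb P})\le Cn^{1-1/(3k)}$.*

*(b) $K(0,H)=D_\mu(H)+o(n)$, uniformly for $\|H\|=O(n)$.*

*Proof.* For $n\ge b$, round the rows of $\mu$ to $A$, sending those of norm below $\delta/\sqrt d$ to $0$. The result $\mu'$ satisfies $\|\mu-\mu'\|^2\le\delta^2(b^2+1)$. By (1), $|A|\log(d+1)\le Cn^{5/6}$.

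(a) Let $\mathbb P'$ be the law of $X$ under $\Pi_{\mu'}$. Coupling the permutations and the labels gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac n2\|\mu-\mu'\|^2$. The average defining $\bar\Pi$ has at most $(d+1)^{|A|}$ terms, so $\bar{\mathbb P}\ge(d+1)^{-|A|}\mathbb P'$. These two bounds give (a).

(b) First consider $\mu'$. The difference $K(0,H)-D_{\mu'}(H)$ is the divergence of the law of $Y_H$ from the product of its row marginals. The prior $\Pi_{\mu'}$ is the law of $d$ i.i.d. draws from the empirical law of the rows, conditioned on reproducing that empirical law. By the method of types, this event has probability at least $(d+1)^{-|A|}$. So the difference lies in $[0,Cn^{5/6}]$.

To pass to $\mu$, let $S_0,S_1$ be coupled bounded random vectors and put $S_\tau=(1-\tau)S_0+\tau S_1$. The gradient of the log-likelihood ratio is the posterior mean, and its explicit $\tau$-derivative has mean zero. Therefore
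$$\frac{d}{d\tau}\mathrm{KL}(\mathcal L(S_\tau+Z)\|\gamma)=\mathbb E\big\langle S_1-S_0,\ \mathbb E[S_\tau|S_\tau+Z]\big\rangle .$$
By Cauchy–Schwarz, replacing $\mu'$ by $\mu$ changes each of $K(0,H)$ and $D_{\mu'}(H)$ by at most $C\|H\|\,\|\mu-\mu'\|=O(n\delta)$. ∎

### Adding one sample

Set $\kappa=n^{2/3}$, $J=\lceil n^{1/6}\rceil$ and
$$\omega(m,H)=\operatorname{Tr}\big[\bar R(m,H+\kappa I)-\bar R(m,H)\big],\qquad \varepsilon(m,H)=\sqrt{\omega(m,H)}+n^{-1/6}.$$
If $H^{j+1}\succeq H^j+\kappa I$ for $0\le j<J$, then $\sum_{j<J}\omega(m,H^j)\le b^2$ by telescoping. Hence
$$\frac1J\sum_{j<J}\varepsilon(m,H^j)\le Cn^{-1/12}. \tag{7}$$

**Lemma 2.** *Let $m+\|H\|=O(n)$, and write $\mathcal F,\bar R,\omega,\varepsilon$ for the values at $(m,H)$.*

*(a) $\mathbb E\|\theta^\top\theta-\bar R\|\le C\varepsilon$.*

*(b) Let $\chi^2$ be the chi-squared divergence of $\mathcal L(u_{m+1},x_{m+1}|\mathcal F)$ from the law of $(u,\theta u+w)$ with $\theta$ held fixed. Then $\mathbb E\chi^2\le C\omega$.*

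*(c) $|K(m+1,H)-K(m,H)-\psi(\bar R)|\le C\varepsilon$.*

*Proof.* (a) The ratio $\Lambda_{m,H}$ is invariant under permutations of the features, so its law given $M$ does not depend on $M$. Its logarithm is $b$-Lipschitz in each $x_\nu$ and $b\|H\|^{1/2}$-Lipschitz in $Y_H$. Changing one label moves $x_\nu$ by at most $2b$. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}\log\Lambda_{m,H}\le Cn$.

Fix a unit vector $a$ and add the observation $y'=\sqrt\kappa Ma+z'$. This raises $H$ to $H+\kappa aa^\top$. Let $\Delta$ be the resulting increment of $\log\Lambda$, so that $\mathbb E|\Delta-\mathbb E\Delta|\le C\sqrt n$. The divergence of a law from $\gamma$ is at least half its squared mean. Thus
$$\mathbb E[\Delta|\mathcal F]=\mathrm{KL}(\mathcal L(y'|\mathcal F)\|\gamma)\ge\tfrac\kappa2\|\theta a\|^2 .$$
Monotonicity of $\bar R$ gives $\mathbb E\Delta\le\frac\kappa2(a^\top\bar Ra+\omega)$. Hence
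$$\mathbb E\big(\|\theta a\|^2-a^\top\bar Ra\big)_+\le\omega+C\sqrt n/\kappa\le C\varepsilon .$$
The variable in parentheses is centred, so its absolute mean is twice the left side. Polarization gives (a).

(b) Let $S$ be the covariance of the vectorized $M$ given $\mathcal F$. Its trace is at most $b^2$. Given a further observation $M+Z'$, the best linear estimator lowers the conditional squared error by
$$\operatorname{Tr}S^2(I+S)^{-1}\ge\|S\|^2/(1+b^2).$$
Since $\kappa\ge1$, it follows that $\mathbb E\|S\|^2\le(1+b^2)\omega$.

Let $M',M''$ be independent posterior draws and put $T_c=\langle(M'-\theta)e_c,(M''-\theta)e_c\rangle$. Given $\mathcal F$, this variable is centred, is bounded by $4b^2$, and has second moment at most $\|S\|^2$. A Gaussian integral gives
$$\chi^2=\sum_cp_c\,\mathbb E[e^{T_c}|\mathcal F]-1\le C\|S\|^2 .$$

(c) Write $x=x_{m+1}$. By the chain rule, the increment of $K$ is the mean of
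$$\mathrm{KL}(\mathcal L(x|\mathcal F)\|G_\theta)+\mathbb E\Big[\log\frac{dG_\theta}{d\gamma}(x)\,\Big|\,\mathcal F\Big].$$
The first term lies in $[0,\chi^2]$. The logarithm is bounded in absolute value by $\max_c|\langle\theta e_c,x\rangle|+b^2/2$, so its $L^2(G_\theta)$ norm is at most $C$. By Cauchy–Schwarz, the second term is within $C\chi$ of $\mathrm{KL}(G_\theta\|\gamma)=\psi(\theta^\top\theta)$. Now apply (a), (b) and the Lipschitz property of $\psi$. ∎

### Interpolation

**Proposition 3.** *If $m/N\to t>0$ and $H/N\to h$, then $K(m,H)/N\to f(t,h)$.*

*Proof.* We remove the samples one at a time and strengthen the side channel in exchange. For $0\le j\le J$, start from $H^j_m=H+j\kappa I$. For $l=m-1,\dots,0$, set
$$R^j_l=\bar R(l,H^j_{l+1}),\qquad H^j_l=H^j_{l+1}+Q^j_l .$$
We use two choices of increments: $Q_l^j=q(R)$ for a fixed $R$, or $Q_l^j=q(R_l^j)$. Both $q$ and $\bar R$ are nondecreasing. So in either case, downward induction gives $H_l^{j+1}\succeq H_l^j+\kappa I$ for every $l$.

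Drop the index $j$. Since $Q_l\preceq I\preceq\kappa I$,
$$0\le K(l,H_l)-K(l,H_{l+1})-\tfrac12\langle Q_l,R_l\rangle\le\tfrac12\omega(l,H_{l+1}).$$
Combining this with Lemma 2(c),
$$K(l+1,H_{l+1})-K(l,H_l)=\psi(R_l)-\tfrac12\langle Q_l,R_l\rangle+O(\varepsilon(l,H_{l+1})).$$
Sum over $l$. By (7), some $j<J$ makes the total error $o(n)$. Using Lemma 1(b) and $J\kappa=o(n)$, we obtain
$$K(m,H)=D_\mu\Big(H+\sum_{l<m}Q_l\Big)+\sum_{l<m}\Big[\psi(R_l)-\tfrac12\langle Q_l,R_l\rangle\Big]+o(n). \tag{8}$$

With the first choice, (5) and (8) give
$$\liminf\frac{K(m,H)}N\ge\Psi(h+tq(R))+t\psi(R)-\tfrac t2\langle q(R),R\rangle\ge t\psi(R)+\tfrac12\langle h,R\rangle-\Psi^*(R).$$
Maximizing over $R$ gives the lower bound.

With the second choice, pass to a subsequence that attains the upper limit and along which $\frac1m\sum_lQ_l\to Q$. Let $R/2\succeq0$ be a subgradient of $\Psi$ at $h+tQ$. By (5), each bracket in (8) is at most $\psi(R)-\frac12\langle Q_l,R\rangle$. Therefore
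$$\limsup\frac{K(m,H)}N\le\Psi(h+tQ)+t\psi(R)-\tfrac t2\langle Q,R\rangle=t\psi(R)+\tfrac12\langle h,R\rangle-\Psi^*(R)\le f(t,h).\qquad ∎$$

## B. Analysis of the maximizers

**Proof of Result 1(a).** Let $0<t'\le t$, $\sigma>0$ and $B=aa^\top$ with $\|a\|=1$. Let $R$ maximize (6) at $(t',0)$, and let $R_\sigma$ maximize it at $(t,\sigma I)$. Then
$$\tfrac\sigma2\langle B,R\rangle\le f(t',\sigma B)-f(t',0)\le f(t,\sigma I)-f(t,\sigma I-\sigma B)\le\tfrac\sigma2\langle B,R_\sigma\rangle. \tag{9}$$
The outer inequalities follow from (6). The middle one holds for $K$ because $\bar R$ is nondecreasing, and passes to $f$ by Proposition 3. Hence $R\preceq R_\sigma$.

By upper semicontinuity, every limit point of $R_\sigma$ as $\sigma\downarrow0$ is a maximizer at $(t,0)$. It dominates every maximizer at every $t'\le t$. So $R^\star(t)$ exists and is nondecreasing, and $R_\sigma\to R^\star(t)$. Upper semicontinuity also shows that $R^\star(t^-)$ is a maximizer.

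For any maximizer $R$ at $t$, the number $\psi(R)$ is a subgradient of the convex function $f(\cdot,0)$. Outside a countable set this function is differentiable, so $\psi(R)=\psi(R^\star(t))$. Since $R\preceq R^\star(t)$ and $\psi$ is strictly increasing, $R=R^\star(t)$. ∎

**Lemma 4.** *Let $m/N\to t>0$ and $J\kappa I\preceq H\preceq2J\kappa I$. Every limit point $R$ of $\bar R(m,H)$ satisfies $R^\star(t^-)\preceq R\preceq R^\star(t)$.*

*Proof.* By convexity,
$$\tfrac{\sigma N}2\langle B,\bar R(m,H)\rangle\le K(m,H+\sigma NB)-K(m,H).$$
Divide by $N$ and apply Proposition 3 and (9) with $t'=t$. This gives $R\preceq R_\sigma$ for all $\sigma>0$, hence $R\preceq R^\star(t)$.

Next, let $t'<t$ be a point where $f(\cdot,0)$ is differentiable. Along a further subsequence, $\bar R(\lfloor t'N\rfloor,H)\to R'$. Monotonicity gives $R'\preceq R$, and the first part gives $R'\preceq R^\star(t')$. For $l<\lfloor t'N\rfloor$ and $j<J$, Lemma 2(c) and monotonicity give
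$$K(l+1,j\kappa I)-K(l,j\kappa I)\le\psi\big(\bar R(\lfloor t'N\rfloor,H)\big)+C\varepsilon(l,j\kappa I).$$
Fix $0<t''<t'$. Sum over $\lfloor t''N\rfloor\le l<\lfloor t'N\rfloor$, average over $j$, and use (7). In the limit,
$$f(t',0)-f(t'',0)\le(t'-t'')\psi(R').$$
Letting $t''\uparrow t'$ gives $\psi(R^\star(t'))\le\psi(R')$. Strict monotonicity forces $R^\star(t')=R'\preceq R$. Finally let $t'\uparrow t$. ∎

## C. From overlaps to clustering errors

**Proof of Result 1(b).** Take any estimator. Let $T$ be a uniformly random set of $\lceil\sqrt n\rceil$ samples, and let $\hat\pi$ minimize the average loss on $T$. Condition on the labels and the estimates. For each of the $k!$ permutations, the average loss on $T$ is within $O(n^{-1/4})$ of the overall average in $L^1$. So using $\hat\pi$ instead of the best permutation costs $o(1)$.

By (7), choose $H=j\kappa I$ with $J\le j<2J$ and $\varepsilon(n,H)\to0$. Fix $T$ and $\nu\notin T$. The estimate $\hat\pi\hat u_\nu$ uses $x_\nu$, fewer than $n$ other unlabelled samples, and $|T|$ labelled samples. Since $H\succeq|T|I$, the labelled samples can be simulated from $Y_H$: extract $|T|$ copies of $M+Z$ with independent noises, and multiply each by a fresh label.

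Thus $\mathbb E\,\ell(\hat\pi\hat u_\nu,u_\nu)$ is at least the Bayes risk for predicting $u_{n+1}$ from $(\mathcal F_{n,H},x_{n+1})$. By Lemma 2(b) and then 2(a), this risk is
$$\mathbb E\,\mathcal E(\theta^\top\theta)+o(1)=\mathcal E(\bar R(n,H))+o(1).$$
Lemma 4 completes the proof. ∎

**Proof of Result 2.** After step 1 of the algorithm, the centroid matrix is $M\sim\Pi_\mu$. In particular $\mathrm{Opt}(\mu)\le\mathrm{Err}(\hat U^\star,\mu)$, so (2) follows from the upper bound and Result 1.

For the analysis only, draw $j$ uniformly from $\{J,\dots,2J-1\}$ and put $H=j\kappa I$. Given $g$ and $j$, let
$$\theta_\nu=\mathbb E[M\,|\,x_{\nu+1},\dots,x_{\nu+m},Y_H].$$
The limits in Steps 1–3 are uniform in $\nu$, and in $(d,\mu)$ satisfying (1).

*Step 1: $\hat\theta_\nu$ is close to $\theta_\nu$ up to a permutation.* For fixed $H$, the chain rule gives
$$\sum_{l<n}\mathbb E\,\mathrm{KL}\big(\mathcal L(x_{l+1}|\mathcal F_{l,H})\,\big\|\,\bar{\mathbb P}(x_{l+1}\in\cdot\,|x_1,\dots,x_l)\big)=I(X;Y_H)+\mathrm{KL}(\mathbb P\|\bar{\mathbb P}).$$
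We have $I(X;Y_H)\le I(M;Y_H)\le b^2J\kappa$. By Lemma 1(a), the sum is at most $Cn^{1-1/(3k)}$. Each value of $m$ has probability $O(\log^2n/n)$, so the term $l=m$ tends to $0$ on average. Pinsker's inequality, Lemma 2(b) and (7) give $\mathbb E\,\mathrm{TV}(\bar G_\nu,G_{\theta_\nu})\to0$. By the choice of $\hat\theta_\nu$,
$$\mathbb E\,\mathrm{TV}(G_{\hat\theta_\nu},G_{\theta_\nu})\to0 .$$

Consider deterministic sequences, in any dimensions, with $\|\theta\|\le b$ and $\mathrm{TV}(G_{\theta'},G_\theta)\to0$. After an isometry, all their columns lie in $\mathbb R^{2k}$. The matrices $\theta'$ stay bounded, since otherwise mass at least $\min_cp_c$ escapes to infinity. Any limiting pair has equal mixtures, hence equal mixing measures by Fourier transform. By (W), the two limits differ by an element of $\mathfrak S_p$. It follows that
$$\zeta_\nu:=\min_{\pi\in\mathfrak S_p}\|\hat\theta_\nu\pi-\theta_\nu\|\to0\quad\text{in probability.}$$

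*Step 2: the $\theta_\nu$ are close to one another.* Fix $g$ and $H$. Given $(M,Y_H)$, the samples are i.i.d. The matrices $\theta_\nu$ and $\theta_1$ are values of the same symmetric function, on sets that differ by at most $g$ replacements. Let $\theta_1'$ be $\theta_1$ with one sample replaced by a fresh one. The Efron–Stein inequality, applied given the common samples, yields
$$\mathbb E\|\theta_\nu-\theta_1\|^2\le g\,\mathbb E\|\theta_1-\theta_1'\|^2\le4g\operatorname{Tr}\big[\bar R(m+1,H)-\bar R(m,H)\big].$$
The second inequality compares both matrices with the posterior mean given $Y_H$ and all $m+1$ samples.

The probability of $g$ is $(1+o(1))/(g\log\log n)$. On averaging, the factor $g$ cancels and the sum telescopes. Hence $\mathbb E\|\theta_\nu-\theta_1\|^2\le C/\log\log n$.

*Step 3: one permutation serves all samples.* Let $\pi$ attain $\zeta_1$. The choice of $\pi_\nu$ and the triangle inequality give
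$$\|\hat\theta_\nu\pi_\nu\pi-\theta_\nu\|\le\zeta_\nu+2\zeta_1+2\|\theta_\nu-\theta_1\|\to0\quad\text{in probability.}$$
The permutations may depend on $x_\nu$. However, the columns of $\hat\theta_\nu$ and $\theta_\nu$ span a space of dimension at most $2k$ that is independent of $w_\nu$. The projection of $x_\nu$ on this space is therefore bounded in probability. Since $\eta(\theta\pi,x)=\pi^\top\eta(\theta,x)$ for $\pi\in\mathfrak S_p$, we conclude that
$$\Delta_n(b):=\sup_{d,\mu,\nu}\mathbb E\big\|\pi^\top\hat u_\nu-\eta(\theta_\nu,x_\nu)\big\|\to0 .$$
By a diagonal argument, fix $\beta_n\to\infty$ with $\beta_n\Delta_n(b)\to0$ for every integer $b$.

*Step 4: the error.* Both losses are Lipschitz, and $a\mapsto\mathrm{softmax}(\beta_na)$ is $\beta_n$-Lipschitz. So we may replace $\pi^\top\hat u_\nu$ by $\eta(\theta_\nu,x_\nu)$ at cost $o(1)$.

For the pair $(u,\theta u+w)$, the rule $\eta(\theta,\cdot)$ is optimal for the squared loss. Its softmax is within $(\log k)/\beta_n$ of optimal for misclassification. Lemma 2(a,b) and (7) now give
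$$\mathrm{Err}(\hat U^\star,\mu)\le\mathbb E\,\mathcal E(\bar R(m,H))+o(1)\le\mathcal E\big(\bar R(\lfloor n-n/\log n\rfloor,J\kappa I)\big)+o(1).$$
By Lemma 4, the upper limit is at most $\mathcal E(R^\star(\alpha^-))$. ∎

## D. Minimax errors

The set $\Theta$ is invariant under permutations of the rows. Therefore
$$\sup_\Theta\mathrm{Opt}(\mu)\le\mathcal R_n\le\sup_\Theta\mathrm{Err}(\hat U^\star,\mu). \tag{10}$$

**Proof of (3).** Let $P_n$ be the empirical law of the $\sqrt d\,v_i$. Then $D_\mu(dQ)/d$ equals the right side of (3) with $\mu^\top\mu$ and $P_n$ in place of $\Gamma$ and $P$. It remains to show that the entropy of $Q^{1/2}v+z$ converges.

Its densities $\varphi_n$ converge pointwise, are at most $1$, and have bounded second moments. The inequality
$$0\le-\varphi_n(y)\log\varphi_n(y)\le\|y\|\varphi_n(y)+e^{-\|y\|}$$
makes the tails of the entropy integral uniformly small. Dominated convergence applies on bounded sets. ∎

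**Proof of Result 3.** Monotonicity of $\mathcal R$ follows from Result 1(a).

For the upper bound, take any sequence $\mu\in\Theta$. The laws $P_n$ are tight. Every limit point $P$ satisfies the two constraints, by the portmanteau theorem and Fatou's lemma. Along the corresponding subsequence, Result 2 bounds the limiting error by $\mathcal E(R_P^\star(\alpha^-))\le\mathcal R(\alpha^-)$.

For the lower bound, fix an admissible $P$. Take the first $d-k$ terms of a typical i.i.d. sequence from $P$, divided by $\sqrt d$. Set $o(d)$ of them to zero so that at most $s-k$ are nonzero. They all lie in the range of $\Gamma$, so after multiplication by $1-o(1)$ their Gram matrix $\Gamma'$ satisfies $\Gamma'\preceq\Gamma$. Append the $k$ rows of $(\Gamma-\Gamma')^{1/2}$.

This gives $\mu\in\Theta$ with profile $\Psi_P$. By Result 1(b) and (10), $\liminf\mathcal R_n\ge\mathcal E(R_P^\star(\alpha))$. Take the supremum over $P$. ∎

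**Proof of Result 4.** Take $N=s\log(d/s)$. The hypotheses imply $s\to\infty$, $s=o(N)$ and $\log d=o(N)$. In both bounds we pass to subsequences along which a profile exists.

*Upper bound.* Let $\mu\in\Theta$, and let $v$ be a uniformly random row. Condition on whether $v=0$, and use the Gaussian capacity bound when it is not. With $h_2$ the binary entropy, this gives
$$d\cdot I\big(v;(NQ)^{1/2}v+z\big)\le d\,h_2(s/d)+\frac{sk}2\log\Big(1+\frac{N\langle Q,\Gamma\rangle}{sk}\Big)=N+o(N).$$
Hence
$$\tfrac12\langle Q,\Gamma\rangle-1\le\Psi(Q)\le\tfrac12\langle Q,\Gamma\rangle .$$
So $\Psi^*(\Gamma)\le1$, and $\Psi^*(R)=\infty$ unless $R\preceq\Gamma$. The maximizer $R=R^\star(\alpha^-)$ therefore satisfies $R\preceq\Gamma$ and
$$\alpha\psi(R)\ge\alpha\psi(R)-\Psi^*(R)\ge\alpha\psi(\Gamma)-1 .$$
It is feasible in (4), and Result 2 gives the upper bound.

*Lower bound.* Every feasible $R$ is a limit of the matrices $R+\epsilon(\Gamma-R)$, which satisfy the constraint on $\psi$ strictly. So it suffices to show $\liminf\mathcal R_n\ge\mathcal E(R_0)$ whenever $0\preceq R_0\preceq\Gamma$ and $\alpha[\psi(\Gamma)-\psi(R_0)]<1$.

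Write $\Gamma-R_0=\sum_{j=1}^kB_j$ with $B_j=\xi_j\xi_j^\top$, and put $R_j=R_0+B_1+\dots+B_j$. Set
$$a_j=\alpha[\psi(R_j)-\psi(R_{j-1})]+\epsilon,\qquad s_j=\lfloor a_js\rfloor,$$
with $\epsilon>0$ so small that $\sum_ja_j<1$. Build $\mu$ from the following rows:

- group $0$ consists of the $k$ rows of $R_0^{1/2}$;
- group $j\ge1$ consists of $s_j$ copies of $\xi_j/\sqrt{s_j}$;
- all other rows are zero.

Then $\mu\in\Theta$ for large $n$. We claim that
$$\tfrac12\langle Q,R_0\rangle\le\Psi(Q)\le\tfrac12\langle Q,R_0\rangle+\sum_{j=1}^k\Big(\tfrac12\langle Q,B_j\rangle-a_j\Big)_+ . \tag{11}$$

For the left inequality, let $L_i$ be the density of $\mathcal N((NQ)^{1/2}v_i,I)$ with respect to $\gamma$, and let $L=\frac1d\sum_iL_i$. Then
$$D_\mu(NQ)=\sum_i\int L_i\log L\,d\gamma .$$
Use $L\ge L_i/d$ for the rows of group $0$, and $L\ge1-s/d$ for all others. This gives $D_\mu(NQ)\ge\frac N2\langle Q,R_0\rangle-k\log d-O(s)$.

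For the right inequality, we use the following bound, valid for $\tau\in(0,1)$ and $y\in\mathbb R^k$:
$$\mathrm{KL}\big((1-\tau)\gamma+\tau\mathcal N(y,I)\,\|\,\gamma\big)\le\tau\,\mathbb E\log\big(1+\tau e^{\|y\|^2/2+\langle y,z\rangle}\big)\le\tau\Big[\big(\tfrac12\|y\|^2+\log\tau\big)_++\|y\|+1\Big].$$
The first step holds because the log-likelihood ratio has nonpositive mean under $\gamma$.

The empirical law of the rows is the average of $k+1$ laws. The $j$-th gives mass $(k+1)/d$ to each row of group $j$, and the remaining mass to $0$. Apply convexity of the divergence. Group $0$ contributes at most $\frac N2\langle Q,R_0\rangle$ to $D_\mu(NQ)$. For group $j\ge1$, take $\tau=(k+1)s_j/d$ and $\|y\|^2=N\langle Q,B_j\rangle/s_j$. Since $s_j\log(1/\tau)=a_jN+o(N)$ and $s_j\|y\|=o(N)$, it contributes at most $N(\frac12\langle Q,B_j\rangle-a_j)_++o(N)$. This proves (11).

The left inequality in (11) gives $\Psi^*(R_0)=0$. In the right one, write the sum as
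$$\max_{x\in[0,1]^k}\sum_jx_j\big(\tfrac12\langle Q,B_j\rangle-a_j\big).$$
Sion's minimax theorem then gives
$$\Psi^*(R)\ge\min\Big\{\sum_ja_jx_j:\ x\in[0,1]^k,\ R\preceq R_0+\sum_jx_jB_j\Big\},$$
where $\min\emptyset=\infty$. Let $x$ attain this minimum for $R=R^\star(\alpha)$.

Add the matrices $x_jB_j$ to $R_0$ in order. Since $\nabla\psi$ is nondecreasing, the $j$-th addition increases $\psi$ by at most $\psi(R_{j-1}+x_jB_j)-\psi(R_{j-1})$. By convexity, this is at most $x_j[\psi(R_j)-\psi(R_{j-1})]$. Consequently,
$$\alpha\psi(R_0)\le\alpha\psi(R)-\Psi^*(R)\le\alpha\psi\Big(R_0+\sum_jx_jB_j\Big)-\sum_ja_jx_j\le\alpha\psi(R_0)-\epsilon\sum_jx_j .$$
So $x=0$ and $R^\star(\alpha)\preceq R_0$. Result 1(b) and (10) give $\liminf\mathcal R_n\ge\mathcal E(R_0)$. ∎
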